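\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\op}{\mathrm{op}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\title{Allometric extension makes the threshold\\ of spectral clustering optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the dimension is proportional to the sample size, spectral clustering beats random guessing only above a threshold that depends on all eigenvalues of the covariance matrix.
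For two equally likely spherical normal groups, no method works below this threshold. For general unknown covariance matrices, other methods can.
We prove that the allometric extension relationship, under which the mean difference is a leading eigenvector of both covariance matrices, restores optimality whatever the spectrum.
If the groups differ only along this common axis, in mean and possibly in variance, then no orthogonally invariant method beats guessing unless spectral clustering does.
The same threshold is the exact minimax threshold of the full heteroscedastic model, and it is attained in polynomial time.
Optimality can fail as soon as the variance along the axis falls below the largest eigenvalue, by however little.
The lower bound follows from a comparison theorem: among allometric models with the same leading eigenvalue and the same threshold, the spherical model is the most informative, for every distribution of the signal.
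\end{abstract}

\section{Introduction}

\subsection{Spectral clustering algorithm}

A standard way to divide unlabeled multivariate data into two groups is to look at the sign of the first principal component score.
Given centered observations $X_1,\dots,X_m\in\mathbb R^n$, the spectral clustering algorithm computes the leading eigenvector $\gamma_1(S)$ of $S=m^{-1}\sum_iX_iX_i^\top$ and gives the $i$-th individual the label $\operatorname{sign}\langle\gamma_1(S),X_i\rangle$.
It thus discards all sample eigenvectors but one.
We ask whether a better method could find the groups when this one cannot.

Let the two groups be $\mathcal N_n(\mu,\Sigma_1)$ and $\mathcal N_n(-\mu,\Sigma_2)$, with equal weights.
For $\Sigma_1=\Sigma_2=I_n$, the answer is well understood.
When the separation diverges, spectral methods and their refinements attain the optimal error exponent \citep{LZZ,AFW,Nd}.
When the separation is bounded and $n/m\to c$, the leading eigenvector undergoes the phase transition of \citet{BBP} at $\|\mu\|^2=\sqrt c$, and below that point no method beats guessing \citep{Banks,Mi}.
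Such optimality is not automatic. It fails for some signal distributions \citep{PWBM}, and for an unknown common covariance matrix, exhaustive search can succeed where principal components are useless \citep{DDW}.

For unequal covariance matrices, \citet{CZ} and \citet{HG} obtained minimax error exponents under diverging separation.
\citet{KGT} proposed to study spectral clustering under the allometric extension relationship of \citet{Fl} and \citet{BFN}, in which $\mu$ is the leading eigenvector of both $\Sigma_1$ and $\Sigma_2$.
They bounded the misclassification probability and deduced consistency when $n/m\to0$, $(\log m)/n\to0$, and the signal-to-noise ratio is at least of order $n$.
These results do not locate the point at which clustering becomes possible.

With correlated noise, that point is hard to locate.
Even below the spectral transition, the sample eigenvectors in the bulk carry information about the signal \citep{MV}.
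One cannot simplify the problem by revealing the covariance matrices, since they determine the direction of $\mu$.
For related models with rotationally invariant noise, the Bayes risk has been predicted by the replica method \citep{BCMS,Chen26}, and optimality within a class of iterative algorithms has been proved \citep{DLM}.
A variational formula of that kind does not by itself say for which spectra the spectral transition is the true one, and we use none for correlated noise.

We show that allometric extension is the condition that makes the spectral transition the true one.
Let $L$ be the largest eigenvalue of the covariance matrix of the mixture, and let $H$ be the limiting distribution of its other eigenvalues.
Then clustering better than guessing is possible, uniformly over the allometric extension model, if and only if
\begin{equation}\label{intro}
c\int\frac{\tau^2}{(L-\tau)^2}\,H(d\tau)<1 .
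\end{equation}
Condition \eqref{intro} is the familiar one for a sample eigenvalue to leave the bulk \citep{BGN}.
What is new is that it is necessary for all methods, regardless of their running time (Theorem~\ref{main} and Corollary~\ref{minimax}).
Proposition~\ref{sharp} shows that the allometric hypothesis has no slack.
The main tool is Theorem~\ref{comp}, which bounds the information in an allometric sample by that in a spherical sample of a different dimension.

\subsection{Notation}

For a symmetric matrix $A$, $\lambda_k(A)$ is its $k$-th largest eigenvalue and $\gamma_k(A)$ is a corresponding unit eigenvector.
Its spectral measure at a unit vector $u$ is $\sum_k\langle u,\gamma_k(A)\rangle^2\delta_{\lambda_k(A)}$.
We write $\|\cdot\|$, $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, operator, Frobenius and nuclear norms.
The Cauchy transform of a measure $\rho$ is $\int(z-x)^{-1}\rho(dx)$, for $z$ in the upper half-plane $\mathbb C^+$.
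Mutual information $I$ and relative entropy $\KL$ use natural logarithms, and $\Phi$ is the standard normal distribution function.
A standard normal matrix has independent $\mathcal N(0,1)$ entries.
The $m\times n$ data matrix is $X$, so that $S=X^\top X/m$, and we put $G=XX^\top/m$.

\subsection{Organization of the paper}

Section~\ref{s2} describes the model and the property of it on which the paper rests.
The main results are stated in Section~\ref{s3} and proved in Section~\ref{s4}.
Section~\ref{s5} discusses their scope.

\section{Allometric extension model}\label{s2}

Let $(\theta_i,X_i)$, $i=1,\dots,m$, be independent, with $P(\theta_i=\pm1)=1/2$.
Given $\theta_i=1$, let $X_i\sim\mathcal N_n(\mu,\Sigma_1)$, and given $\theta_i=-1$, let $X_i\sim\mathcal N_n(-\mu,\Sigma_2)$.
Write $\mu=av$ with $a>0$ and $\|v\|=1$.
The allometric extension relationship is
\begin{equation}\label{ae}
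\Sigma_jv=\ell_jv,\qquad \ell_j=\lambda_1(\Sigma_j)\qquad(j=1,2).
\end{equation}
We do not require $\ell_j$ to be a simple eigenvalue.
Put $\bar\Sigma=(\Sigma_1+\Sigma_2)/2$ and $\bar\ell=(\ell_1+\ell_2)/2$, and let $\tau_1,\dots,\tau_{n-1}\le\bar\ell$ be the eigenvalues of $\bar\Sigma$ on $v^\perp$.
The covariance matrix $\mu\mu^\top+\bar\Sigma$ of the mixture has these eigenvalues and the leading eigenvalue
\[
L=a^2+\bar\ell .
\]
We keep $a$ and $\bar\ell$ fixed and let $m\to\infty$ with
\begin{equation}\label{regime}
\frac nm\to c\in(0,\infty),\qquad \min_i\tau_i\ge\tau_->0,\qquad \frac1{n-1}\sum_i\delta_{\tau_i}\to H\ \text{ weakly},
\end{equation}
where $\tau_-$ is a constant. Define
\[
R(\zeta)=c\int\frac{\tau^2}{|\zeta-\tau|^2}H(d\tau),\qquad
\varphi(\zeta)=\zeta+c\int\frac{\zeta\tau}{\zeta-\tau}H(d\tau).
\]
On the real line to the right of the support of $H$, $R$ is decreasing and $\varphi'=1-R$. On $\mathbb C^+$,
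\begin{equation}\label{im}
\operatorname{Im}\varphi(\zeta)=(1-R(\zeta))\operatorname{Im}\zeta .
\end{equation}
We use the Marchenko--Pastur theorem in the following form \citep{SB}.
Let $D=\operatorname{diag}(\tau_1,\dots,\tau_{n-1})$ and let $Z$ be an $m\times(n-1)$ standard normal matrix.
For $z\in\mathbb C^+$, the equation $\varphi(\zeta)=z$ has a unique solution $\zeta(z)\in\mathbb C^+$.
The eigenvalue distribution of $ZDZ^\top/m$ converges weakly, almost surely, to the probability measure $\rho$ with Cauchy transform $1/\zeta(z)$.

In allometry, the coordinate along $v$ represents size.
For the lower bound, we allow the sizes to have an arbitrary distribution.
Fix $\ell,b>0$, and suppose that \eqref{regime} holds with $\max_i\tau_i\le\ell$.
The \emph{size model} is
\begin{equation}\label{size}
X=\bigl(s+\sqrt\ell\,g,\ ZD^{1/2}\bigr)O^\top,\qquad E\bigl[(\|s\|/\sqrt m-b)^2\bigr]\to0 .
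\end{equation}
Here $s$ is a random vector in $\mathbb R^m$, $g\sim\mathcal N_m(0,I_m)$, $O$ is a Haar orthogonal matrix with first column $v$, and $s,g,Z,O$ are independent.
In this model we put $L=\ell+b^2$.

Suppose that \eqref{ae} holds with fixed $\ell_1,\ell_2$, and that $\Sigma_1-\Sigma_2$ is a multiple of $vv^\top$.
After a uniformly random rotation of $\mathbb R^n$, the data follow \eqref{size} with $\ell=\min(\ell_1,\ell_2)$ and
\begin{equation}\label{si}
s_i=a\theta_i+\sigma_{\theta_i}g_i',\qquad \sigma_1^2=\ell_1-\ell,\quad\sigma_{-1}^2=\ell_2-\ell,
\end{equation}
where the $g_i'$ are further independent standard normal variables.
Then $b^2=a^2+\bar\ell-\ell$, so the two definitions of $L$ agree.

The \emph{spherical model of ratio $c_0>0$} is the size model with the same $s$ and $\ell$, with $D=\ell I$, and with a dimension $n_0$ such that $n_0/m\to c_0$.
We denote its data by $X^0$ and give its other objects the subscript $0$.
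Its spectral transition is at $L=\ell(1+\sqrt{c_0})$.

\begin{proposition}\label{kernel}
Consider the size model.
\begin{enumerate}
\item[(i)] The eigenvalue distribution of $G$ converges weakly in probability to $\rho$. The spectral measure of $G$ at $s/\|s\|$ converges weakly in probability to the probability measure $\nu$ with Cauchy transform
\[
\frac{\zeta(z)-\ell}{\zeta(z)(\zeta(z)-L)} .
\]
\item[(ii)] Suppose that
\begin{equation}\label{adm}
R\bigl(\ell(1+\sqrt{c_0})\bigr)\ge1 .
\end{equation}
Then there is a weakly continuous Markov kernel $\sk$ on $\mathbb R$ such that $\rho=\rho_0\sk$ and $\nu=\nu_0\sk$.
\end{enumerate}
\end{proposition}

\begin{remark}
Part (i) is standard. Part (ii) is where the allometric inequality $\tau_i\le\ell$ is essential.
Building a Markov kernel from an analytic self-map of $\mathbb C^+$ is an idea of \citet{Bi}, who used it for free convolutions.
\end{remark}

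\section{Optimality of spectral clustering for the allometric extension model}\label{s3}

A clustering rule is a possibly randomized function $\hat\theta$ of $X$ with values in $\{\pm1\}^m$. Its misclustering rate is
\[
\err(\hat\theta)=\min_{\varsigma=\pm1}\frac1m\sum_{i=1}^m1\{\varsigma\hat\theta_i\ne\theta_i\}\le\frac12 .
\]
Random guessing has $\err\to1/2$.
Up to a global sign, spectral clustering is the rule $\hat\theta^{\rm sp}=\operatorname{sign}\gamma_1(G)$.
We first record its performance above the threshold.

\begin{proposition}\label{spec}
Assume \eqref{ae} and \eqref{regime}, and that $\|\Sigma_1-\Sigma_2\|_F^2=o(n)$.
Suppose that $\ell_1$ and $\ell_2$ converge, and denote their limits by the same letters.
If $q=1-R(L)>0$, then
\[
\err(\hat\theta^{\rm sp})\to\frac12\sum_{j=1}^2\Phi\left(-\frac{a\sqrt q}{\sqrt{q\ell_j+(1-q)L}}\right)<\frac12
\]
in probability.
\end{proposition}

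For $\Sigma_1=\Sigma_2$, this is essentially contained in \citet{BGN}.
The converse rests on the next theorem, which makes no assumption on the sizes beyond \eqref{size}.

\begin{theorem}\label{comp}
Let $X$ follow the size model, and let $X^0$ follow the spherical model of a ratio $c_0$ satisfying \eqref{adm}.
Let $U=U_m$ be any random element such that $(U,s)$ is independent of the noise and the rotations in both models. Then
\[
I(U;X)\le I(U;X^0)+o(m).
\]
\end{theorem}

\begin{remark}
Equality in \eqref{adm} means that the two models have their spectral transition at the same value of $L$.
Thus the spherical model is the most informative one with given $\ell$ and given transition, at every signal strength $b$.
In the terminology of \citet{KM}, it is less noisy, up to $o(m)$.
\end{remark}

Our main result is the following.

\begin{theorem}\label{main}
Assume \eqref{ae} and \eqref{regime}, with $\ell_1,\ell_2$ fixed and $\Sigma_1-\Sigma_2$ a multiple of $vv^\top$.
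Let the observations be rotated by a common Haar orthogonal matrix.
Let $\hat\theta$ be any sequence of clustering rules, which may depend on all parameters except this rotation.
\begin{enumerate}
\item[(i)] If $R(L)\ge1$, then $\err(\hat\theta)\to1/2$ in probability.
\item[(ii)] More generally, put $\ell=\min(\ell_1,\ell_2)$ and $b^2=L-\ell$. If $\kappa\in(0,1/4]$ and $R(\ell+b^2\sqrt{1-\kappa})\ge1$, then
\[
\liminf_{m\to\infty}E[\err(\hat\theta)]\ge\frac12-\sqrt{\frac{2\kappa b^2}{\ell}} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The rotation has no effect on an orthogonally invariant rule.
Hence, at every parameter sequence covered by Theorem~\ref{main}, some invariant rule beats guessing if and only if spectral clustering does.
For example, if $\Sigma_j=I_n+(\ell_j-1)vv^\top$ with $\ell_j\ge1$, this happens exactly when $\|\mu\|^2+(\ell_1+\ell_2)/2>1+\sqrt c$.
\end{remark}

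\begin{remark}
Suppose that $R(L_*)=1$ with $L_*>\bar\ell$, and decrease $a$ so that $L\downarrow L_*$.
Both $q$ in Proposition~\ref{spec} and the smallest admissible $\kappa$ are then of order $L-L_*$.
So the best possible gain over guessing is of order $\sqrt{L-L_*}$, and spectral clustering attains this order.
\end{remark}

We now allow arbitrary differences between $\Sigma_1$ and $\Sigma_2$.
A large difference is itself informative, and a quadratic kernel reveals it \citep{CB}.
Let $K$ be the $m\times m$ matrix with zero diagonal and $K_{ij}=\langle X_i,X_j\rangle^2/n$ for $i\ne j$, and let $\Pi=I_m-\mathbf 1\mathbf 1^\top/m$.
Define
\[
\hat\theta^*=\begin{cases}\operatorname{sign}\gamma_1(\Pi K\Pi)&\text{if }\|\Pi K\Pi\|_\op\ge m^{7/8},\\ \hat\theta^{\rm sp}&\text{otherwise.}\end{cases}
\]
This rule runs in polynomial time and uses no parameter of the model.

\begin{corollary}\label{minimax}
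Fix $a$, $\bar\ell$ and eigenvalues $\tau_i\le\bar\ell$ satisfying \eqref{regime}.
Let $\mathcal P_m$ be the set of all $(\mu,\Sigma_1,\Sigma_2)$ that satisfy \eqref{ae} and have these values of $a$, $\bar\ell$ and $\tau_1,\dots,\tau_{n-1}$.
If $R(L)\ge1$, then
\[
\inf_{\hat\theta}\sup_{\mathcal P_m}E[\err(\hat\theta)]\to\frac12 .
\]
If $R(L)<1$, then
\[
\limsup_{m\to\infty}\sup_{\mathcal P_m}E[\err(\hat\theta^*)]\le\Phi\left(-a\sqrt{\frac{1-R(L)}{2L}}\right)<\frac12 .
\]
\end{corollary}

The usual justification of spectral clustering is that $\mu$ is the leading eigenvector of the covariance matrix of the mixture.
This property alone does not give optimality.
In the following example, $\ell$ may be arbitrarily close to the allometric value $1$.

\begin{proposition}\label{sharp}
Fix $\ell\in(0,1)$ and $\varepsilon>0$.
Let $\Sigma_1=\Sigma_2=I_n-(1-\ell)vv^\top$ and $a^2=1-\ell+\sqrt c/2$, so that $v$ is the leading eigenvector of the covariance matrix of the mixture and $R(L)=4$.
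Then $\err(\hat\theta^{\rm sp})\to1/2$ in probability.
However, if $c$ is small enough, there is a rule $\hat\theta$, not depending on $v$, such that
\[
P\Bigl(\err(\hat\theta)\le\Phi\bigl(-\sqrt{(1-\ell)/\ell}\bigr)+\varepsilon\Bigr)\to1 .
\]
\end{proposition}

\section{Proofs}\label{s4}

\subsection{Proof of Proposition~\ref{kernel}}

We have $G=\xi\xi^\top/m+W$, where $\xi=s+\sqrt\ell g$ and $W=ZDZ^\top/m$.
A perturbation of rank one does not change the limiting eigenvalue distribution.
The matrix $W$ is orthogonally invariant and independent of $(s,\xi)$, so for $x,y\in\{s,\xi\}$,
\[
\frac1m x^\top(z-W)^{-1}y-\frac{\langle x,y\rangle}{m\zeta(z)}\to0
\]
in probability. Also $\langle s,\xi\rangle/m\to b^2$ and $\|\xi\|^2/m\to L$.
The Sherman--Morrison formula gives
\[
\frac{s^\top(z-G)^{-1}s}{\|s\|^2}\to\frac1\zeta+\frac{b^2/\zeta^2}{1-L/\zeta}=\frac{\zeta-\ell}{\zeta(\zeta-L)},\qquad\zeta=\zeta(z).
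\]
Since $\|G\|_\op=O_P(1)$, this proves (i).

For (ii), let $\zeta\in\mathbb C^+$ satisfy $R_0(\zeta)\ge1$, that is, $|\zeta-\ell|\le\ell\sqrt{c_0}$.
For every $\tau\le\ell$,
\[
|\zeta-\tau|\le|\zeta-\ell|+\ell-\tau\le\ell(1+\sqrt{c_0})-\tau ,
\]
so $R(\zeta)\ge1$ by \eqref{adm}.
On the other hand, \eqref{im} shows that $R(\zeta(z))<1$ for $z\in\mathbb C^+$.
Hence $R_0(\zeta(z))<1$, and by \eqref{im} again, $\omega=\varphi_0\circ\zeta$ maps $\mathbb C^+$ analytically into itself.
Uniqueness in the Marchenko--Pastur equation gives $\zeta_0(\omega(z))=\zeta(z)$.

Since $\omega(iy)/(iy)\to1$ as $y\to\infty$, the function $1/(\omega(z)-t)$ is the Cauchy transform of a probability measure $\sk(t,\cdot)$ for each real $t$.
This measure is weakly continuous in $t$.
The Cauchy transforms of $\rho_0\sk$ and $\nu_0\sk$ at $z$ are those of $\rho_0$ and $\nu_0$ at $\omega(z)$.
As $\ell$ and $L$ are the same in the two models, these are the transforms of $\rho$ and $\nu$ at $z$.
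\qed

\subsection{Proof of Proposition~\ref{spec}}

Condition on the labels. We may assume that the group sizes satisfy $m_j/m\to1/2$.
In this proof, $\Sigma_j$ and $\bar\Sigma$ denote the restrictions to $v^\perp$.
Then $G=\xi\xi^\top/m+W$, where $\xi=Xv$, $W=YY^\top/m$, and $Y$ consists of the two blocks of rows $Z_j\Sigma_j^{1/2}$.
The $Z_j$ are standard normal and independent of $\xi$.
Define $\bar Y$ and $\bar W$ from the same $Z_j$, with $\bar\Sigma$ in place of $\Sigma_j$.
Choose $\zeta_1\in(\bar\ell,L)$ with $R(\zeta_1)<1$, so that $\varphi$ increases on $[\zeta_1,\infty)$.

We first bound $\|W\|_\op$ by a Gaussian comparison as in \citet{Go}.
The norm $\|Y\|_\op$ is the maximum of $\sum_ju_j^\top Z_jy_j$ over $\|u_1\|^2+\|u_2\|^2=1$ and $y_j=\Sigma_j^{1/2}w$, $\|w\|=1$.
For independent standard normal vectors $h_j,g_j$, the process
\[
\sum_j\bigl(\|y_j\|\langle h_j,u_j\rangle+\|u_j\|\langle g_j,y_j\rangle\bigr)
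\]
has larger increments. Indeed, for each $j$, the difference between the variances of the increments from $(u,y)$ to $(u',y')$ is
\[
(\|u\|\|y\|-\|u'\|\|y'\|)^2+2(\|u\|\|u'\|-\langle u,u'\rangle)(\|y\|\|y'\|-\langle y,y'\rangle)\ge0 .
\]
Put $f=\sum_j\|u_j\|\Sigma_j^{1/2}g_j$. By the Cauchy--Schwarz inequality, this process is at most
\[
\max_j\|h_j\|\sqrt{2w^\top\bar\Sigma w}+\langle f,w\rangle\le\sqrt{\zeta_1}\Bigl(2\max_j\|h_j\|^2+f^\top(\zeta_1-\bar\Sigma)^{-1}f\Bigr)^{1/2}.
\]
Since $\|\Sigma_j-\bar\Sigma\|_F^2=o(n)$, the $2\times2$ matrix with entries $g_j^\top\Sigma_j^{1/2}(\zeta_1-\bar\Sigma)^{-1}\Sigma_k^{1/2}g_k/m$ converges in $L^1$ to $c\int\tau(\zeta_1-\tau)^{-1}H(d\tau)\,I_2$.
The Sudakov--Fernique inequality and Gaussian concentration now give $\|W\|_\op\le\varphi(\zeta_1)+o_P(1)$.
The same bound holds for $\bar W$.
By analytic continuation from large $x$, $\zeta(x)$ is the inverse of $\varphi|_{(\zeta_1,\infty)}$ for real $x>\varphi(\zeta_1)$.

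Fix such an $x$ and put $B=(x-W)^{-1}-(x-\bar W)^{-1}$.
From $\|\Sigma_j^{1/2}-\bar\Sigma^{1/2}\|_F^2\le\|\Sigma_j-\bar\Sigma\|_F^2/\tau_-$ we get $\|Y-\bar Y\|_F=o_P(m)$, and hence $\|B\|_F=o_P(\sqrt m)$.
The law of $B$ is invariant under conjugation by rotations within the two groups, and $B$ is independent of $\xi$.
Averaging over these rotations gives $\|B\xi\|=o_P(\sqrt m)$.
As $\bar W$ is orthogonally invariant, it follows that $\xi^\top(x-W)^{-1}\xi/m\to L/\zeta(x)$.

An eigenvalue $x>\|W\|_\op$ of $G$ is a root of $\xi^\top(x-W)^{-1}\xi/m=1$, with eigenvector $(x-W)^{-1}\xi$.
The left-hand side decreases in $x$.
Therefore $\lambda_1(G)\to x_*=\varphi(L)$, and $\gamma_1(G)$ is proportional to $(x_*-\bar W)^{-1}\xi+o_P(\sqrt m)$.
The squared cosine between $(x_*-\bar W)^{-1}\xi$ and $\xi$ tends to
\[
\frac{\bigl(\int(x_*-t)^{-1}\rho(dt)\bigr)^2}{\int(x_*-t)^{-2}\rho(dt)}=\frac1{\zeta'(x_*)}=\varphi'(L)=q ,
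\]
and the remaining component has a uniform direction in $\xi^\perp$.
Thus, up to sign,
\[
\sqrt m\,\gamma_1(G)=\sqrt{q/L}\,\xi+\sqrt{1-q}\,\tilde g+o_P(\sqrt m)
\]
in Euclidean norm, where $\tilde g$ is standard normal and independent of $(\theta,\xi)$.
The remainder changes a vanishing fraction of the signs, and the law of large numbers gives the result.
\qed

\subsection{Proof of Theorem~\ref{comp}}

We begin with a continuity bound of the kind studied by \citet{PW}.
For a random matrix $M$ and an independent standard normal matrix $Z$, let $\cD(M)$ be the relative entropy of the law of $M+Z$ with respect to that of $Z$.
Let $\cD(M|U)$ be the mean of the same quantity computed conditionally on $U$.
Then $I(U;M+Z)=\cD(M|U)-\cD(M)$.
The log-likelihood ratio $f$ of $M+Z$ to $Z$ is convex, with $\nabla f(M+Z)=E[M|M+Z]$.
Gibbs' inequality gives $\cD(M')\ge E[f(M'+Z)]$.
Hence, for any coupling of $M$ and $M'$,
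\begin{equation}\label{cont}
\cD(M)\le\cD(M')+\bigl(E\|M\|_\op^2\;E\|M-M'\|_*^2\bigr)^{1/2},
\end{equation}
and likewise for the conditional versions.

Both $X/\sqrt{\tau_-}$ and $X^0/\sqrt\ell$ can be written as $M+Z$ with $E\|M\|_\op^2=O(m)$.
Rescaling $s$ to length $b\sqrt m$ changes $M$ by a matrix of rank one whose mean squared norm is $o(m)$.
By \eqref{cont}, both mutual informations change by $o(m)$.
We therefore assume that $s$ lies on the sphere $\mathbb S$ of radius $b\sqrt m$.

For a unit vector $v\in\mathbb R^n$, let $y(v)\in\mathbb R^{n-1}$ list, in decreasing order, the eigenvalues of the compression of $S$ to $v^\perp$.
Since $v^\top Sv=\tr S-\sum_iy_i(v)$, the density of $X$ given $s$ is
\begin{equation}\label{dens}
p(X|s)=h(\tr S)\int\exp\bigl\{\Psi(y(v))+s^\top Xv/\ell\bigr\}\,dv .
\end{equation}
Here $h$ is a positive function, $dv$ is the uniform distribution, and
\[
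\Psi(y)=\log E\exp\Bigl\{-\frac m2\tr\bigl[O'(D^{-1}-\ell^{-1}I)O'^\top\operatorname{diag}(y)\bigr]\Bigr\}
\]
for a Haar orthogonal matrix $O'$ of size $n-1$.
We have $p(TXT'|Ts)=p(X|s)$ for all orthogonal $T$ and $T'$.
In particular, the spectrum $\mathbf x$ of $G$ is independent of $(U,s)$, and $I(U;X)=I(U;X|\mathbf x)$.

Let $Q$ be the law of $X$ when $s$ is uniform on $\mathbb S$, and let $\Lambda(X,s)$ be the density of $X$ given $s$ with respect to $Q$.
It remains the density after conditioning on $\mathbf x$.
By \eqref{dens},
\begin{equation}\label{lip}
|\log\Lambda(X,s)-\log\Lambda(X,s')|\le\|X\|_\op\|s-s'\|/\ell .
\end{equation}
The average of $\Lambda(X,\cdot)$ over $\mathbb S$ is one, so $\log\Lambda\le2b\sqrt m\|X\|_\op/\ell$.
This also bounds the mutual information for each given $\mathbf x$.
Choose $C_0$ so that $\|G\|_\op\le C_0$ and $\|G_0\|_\op\le C_0$ with probability tending to one.
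The spectra with $\|G\|_\op>C_0$ then contribute $o(m)$ to $I(U;X|\mathbf x)$.

Fix $\delta>0$.
Partition $\mathbb R$ into intervals $J_0,\dots,J_N$, with $0\in J_0$, such that each $J_r\cap[0,C_0]$ has length at most $\delta$ and no endpoint is an atom of $\rho+\nu$.
A \emph{flag of type} $d=(d_0,\dots,d_N)$ is an orthogonal decomposition $F=(E_0,\dots,E_N)$ of $\mathbb R^m$ with $\dim E_r=d_r$.
With $P_r$ the projection onto $E_r$, put
\[
\alpha(F,s)=\bigl(\|P_rs\|/\|s\|\bigr)_{r=0}^N,\qquad\alpha^*=\bigl(\sqrt{\nu(J_r)}\bigr)_{r=0}^N .
\]
Call a random flag of fixed type \emph{regular} if its law given $s$ has a density $\Lambda(F,s)$, with respect to the invariant distribution on flags, such that
\[
\Lambda(TF,Ts)=\Lambda(F,s),\qquad|\log\Lambda(F,s)-\log\Lambda(F,s')|\le C_1\sqrt m\,\|s-s'\|
\]
for all orthogonal $T$ and $s,s'\in\mathbb S$. Here $C_1=\sqrt{C_0}/\ell$.

Let $F$ be the flag of spectral subspaces of $G$ for $J_0,\dots,J_N$.
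By Proposition~\ref{kernel}(i), $\alpha(F,s)\to\alpha^*$ in probability.
Now condition on a spectrum $\mathbf x$ in $[0,C_0]$.
Then $F$ has density $\Lambda(F,s)=E_Q[\Lambda(X,s)|F,\mathbf x]$, and it is regular by \eqref{lip}.
Any two data matrices with the same $(F,\mathbf x)$ have the form $X$ and $TXT'$, where $T$ preserves each $E_r$.
Lemma~\ref{coarse} below therefore gives
\[
I(U;X)-I(U;F)\le I(s;X|F)\le E\log\frac{\Lambda(X,s)}{\Lambda(F,s)}\le m\epsilon(\delta).
\]
Lemma~\ref{sim} constructs from $X^0$ a regular flag $F'$ of the same type, and $I(U;F')\le I(U;X^0)$ by data processing.
By Lemmas~\ref{flag} and~\ref{sim}, the average of $|I(U;F)-I(U;F')|$ over these spectra $\mathbf x$ is $o(m)$.
Averaging over $\mathbf x$, we obtain
\[
I(U;X)\le I(U;X^0)+m\epsilon(\delta)+o(m).
\]
Letting $\delta\to0$ finishes the proof.
\qed

\begin{lemma}\label{coarse}
There is a function $\epsilon(\delta)\to0$ $(\delta\to0)$, depending only on $C_0,\ell,b,\tau_-$, with the following property.
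If $\|G\|_\op\le C_0$ and an orthogonal matrix $T$ preserves each spectral subspace $E_r$ of $G$, then
$|\log p(X|Ts)-\log p(X|s)|\le m\epsilon(\delta)$ for all $s\in\mathbb S$.
\end{lemma}

\begin{lemma}\label{flag}
Let $F$ and $F'$ be regular flags of the same type, each conditionally independent of $U$ given $s$. Then
\[
|I(U;F)-I(U;F')|\le2C_1bm\bigl(E\|\alpha(F,s)-\alpha^*\|+E\|\alpha(F',s)-\alpha^*\|\bigr).
\]
\end{lemma}

\begin{lemma}\label{sim}
Under \eqref{adm}, there is a randomized map from $(X^0,d)$ to a flag $F'$ of type $d$ that is regular for every $d$.
If $d$ is the type of the spectral flag of an independent sample from the size model, then $\alpha(F',s)\to\alpha^*$ in probability.
\end{lemma}

\subsection{Proof of Lemma~\ref{coarse}}

The argument uses the continuity of the Markov--Krein correspondence \citep{Ke}, which we prove in the form needed.
Let $v,v'$ be unit vectors at which the spectral measures of $S$ give the same mass to each $J_r$.
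Write $y=y(v)$ and $y'=y(v')$, and put
\[
\chi(t)=\#\{i:y_i>t\}-\#\{i:y_i'>t\}.
\]
By interlacing, $|\chi|\le1$, and $\chi$ vanishes outside $[0,C_0]$.
Since $\prod_i(y_i+z)=\det(S+z)\,v^\top(S+z)^{-1}v$, we have
\begin{equation}\label{chi}
\left|\int_0^{C_0}\frac{\chi(t)}{t+z}\,dt\right|=\left|\log\frac{v^\top(S+z)^{-1}v}{v'^\top(S+z)^{-1}v'}\right|\le\delta\qquad(z\ge1).
\end{equation}
Let $\epsilon_0(\delta)$ be the supremum of $\sup_t|\int_t^\infty\chi|$ over all measurable $\chi$, supported in $[0,C_0]$, for which $|\chi|\le1$ and the left-hand side of \eqref{chi} is at most $\delta$ for all $z\ge1$.
Then $\epsilon_0(\delta)\to0$.
Indeed, any weak$^*$ limit of such functions as $\delta\to0$ has zero Stieltjes transform and so vanishes, and their primitives converge uniformly because they are $1$-Lipschitz.

We have
\[
\sum_{i\le k}y_i=\min_t\Bigl\{kt+\sum_i(y_i-t)_+\Bigr\},\qquad
\sum_i(y_i-t)_+-\sum_i(y_i'-t)_+=\int_t^\infty\chi .
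\]
Therefore $|\sum_{i\le k}(y_i-y_i')|\le\epsilon_0(\delta)$ for every $k$.

The function $\Psi$ is convex and symmetric, so $\partial_i\Psi(y)$ is nonincreasing in $i$.
These derivatives lie in $[-m/(2\tau_-),0]$.
Convexity and summation by parts give
\begin{equation}\label{psi}
\Psi(y)-\Psi(y')\le\sum_i\partial_i\Psi(y)(y_i-y_i')\le m\epsilon_0(\delta)/\tau_- .
\end{equation}
The same holds with $y$ and $y'$ exchanged.

Finally, define an orthogonal matrix $T'$ on $\mathbb R^n$ as follows.
On the spectral subspace of $S$ for $J_0$, it is the identity.
For $r\ge1$, the polar decomposition of $X$ identifies the spectral subspace of $S$ for $J_r$ with $E_r$, and $T'$ acts there as $T$.
Within each block the singular values of $X$ differ by at most $\sqrt{m\delta}$, and in block $0$ they are at most $\sqrt{m\delta}$.
Hence $\|T^\top XT'-X\|_\op\le2\sqrt{m\delta}$.
Substitute $T'v$ for $v$ in formula \eqref{dens} for $p(X|Ts)$, and apply \eqref{psi} with $v'=T'v$.
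This proves the lemma with $\epsilon(\delta)=\epsilon_0(\delta)/\tau_-+2b\sqrt\delta/\ell$.
\qed

\subsection{Proof of Lemma~\ref{flag}}

Given $s$, draw $F$ and put $\alpha=\alpha(F,s)$.
Independently, draw $\alpha'$ from the law of $\alpha(F',s)$.
Let
\[
\tilde s=\|s\|\sum_{r:\,d_r>0}\alpha_r'\frac{P_rs}{\|P_rs\|},
\]
and let $T$ be the rotation in the plane of $s$ and $\tilde s$ that takes $\tilde s$ to $s$.
Then $\|T-I\|_\op=\|\alpha-\alpha'\|$ and $\alpha(TF,s)=\alpha'$.
The law of $TF$ is invariant under the stabilizer of $s$, which acts transitively on the flags with a given value of $\alpha(\cdot,s)$.
So we may take $F'=TF$.

Let $s$ have any law $\pi$ on $\mathbb S$, let $Q$ be the invariant distribution on flags, and put $f(F)=\log\int\Lambda(F,x)\pi(dx)$.
Since $\Lambda(TF,x)=\Lambda(F,T^\top x)$, regularity gives $|f(F)-f(F')|\le C_1bm\|\alpha-\alpha'\|$.
By Gibbs' inequality,
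\[
\KL(P_F\|Q)=Ef(F)\le Ef(F')+C_1bm\,E\|\alpha-\alpha'\|\le\KL(P_{F'}\|Q)+C_1bm\,E\|\alpha-\alpha'\| .
\]
The reverse bound follows by symmetry.
The laws of $\alpha$ and $\alpha'$ do not depend on $\pi$.
It remains to apply these bounds to both terms of $I(U;F)=E\,\KL(P_{F|U}\|Q)-\KL(P_F\|Q)$.
\qed

\subsection{Proof of Lemma~\ref{sim}}

We first collect some facts about the spherical model. Put $\hat s=s/\|s\|$.
Let $t_+=\ell(1+\sqrt{c_0})^2$ be the right edge of $\rho_0$, and let $t_0=\varphi_0(L)\ge t_+$.
A comparison of Cauchy transforms gives
\[
(t_0-x)\,\nu_0(dx)=(\ell+c_0\ell^2/b^2)\,\rho_0(dx).
\]
Hence $\nu_0=\nu_0'+q_0\delta_{t_0}$ with $\nu_0'\ll\rho_0$.
If $t_0=t_+$, then $\ell+c_0\ell^2/b^2=L=\zeta_0(t_+)$, so $\nu_0'$ has mass one and $q_0=0$.

Let $e_1,\dots,e_m$ be an orthonormal eigenbasis of $G_0$, with eigenvalues $t_1\ge\dots\ge t_m$, chosen uniformly among all such bases.
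By interlacing, $t_2\le t_++o_P(1)$, while $t_1\ge t_+-o_P(1)$.
It follows that $\langle e_1,\hat s\rangle^2\to q_0$ and
\[
\sum_{i\ge2}\langle e_i,\hat s\rangle^2\delta_{t_i}\to\nu_0'
\]
in probability.
The measure $\nu_0'$ can have an atom only at zero, and only if $c_0<1$.
In that case the nonzero $t_i$ stay away from zero, since $(X^0)^\top X^0$ dominates a spherical Wishart matrix with $m-1$ degrees of freedom.
The atom is then spread over a uniformly random basis of the kernel.
In all cases, $\max_{i\ge2}\langle e_i,\hat s\rangle^2\to0$ in probability.

Put $s^-=\hat s-\langle e_1,\hat s\rangle e_1$. We construct the flag in three steps.

First, assign each $e_i$ independently to class $r$ with probability $\sk(t_i,J_r)$.
The function $\sk(\cdot,J_r)$ is continuous $\rho_0$-almost everywhere, because $\rho=\rho_0\sk$ gives no mass to the endpoints of $J_r$.
By Chebyshev's inequality, class $r$ has $m\rho(J_r)+o_P(m)$ members, and the squared norm of the projection of $s^-$ onto its span tends to $(\nu_0'\sk)(J_r)$.

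Second, remove a uniformly chosen surplus from every class with more than $d_r$ members, and distribute it at random so that all classes have the sizes $d_r$.
Note that $d_r=m\rho(J_r)+o_P(m)$.
If $\rho(J_r)>0$, class $r$ loses a vanishing fraction of its members.
If $\rho(J_r)=0$, then $(\nu_0'\sk)(J_r)=0$, because $\nu_0'\ll\rho_0$.
In both cases the removed vectors carry a vanishing part of $s^-$, so the limits of the projections are unchanged.
Let $E_r'$ be the span of class $r$.

Third, if $q_0>0$, choose a uniform unit vector $w_r$ in each nonzero $E_r'$ and put $w=\sum_r\sqrt{\sk(t_0,J_r)}\,w_r$.
All the required vectors exist with probability tending to one, since $\sk(t_0,J_r)>0$ implies $\nu(J_r)>0$, and hence $P(d_r\ge1)\to1$.
Let $T$ be the reflection that exchanges $w$ with the farther of $\pm e_1$.
If $q_0=0$, or if a required vector does not exist, let $T=I$.
Define $F'=(TE_0',\dots,TE_N')$.

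For each $r$, either $d_r\to\infty$ or the projection of $s^-$ onto $E_r'$ tends to zero.
Thus $\langle w_r,s^-\rangle\to0$.
When $q_0>0$, it follows that $T\hat s=\pm\sqrt{q_0}\,w+s^-+o_P(1)$.
In all cases,
\[
\alpha_r(F',s)^2\to q_0\sk(t_0,J_r)+(\nu_0'\sk)(J_r)=(\nu_0\sk)(J_r)=\nu(J_r).
\]

On the event $\|G_0\|_\op>C_0$, replace $F'$ by an independent uniform flag.
This does not affect the limit.
The construction commutes with rotations of $\mathbb R^m$, so $F'$ is uniform under $Q_0$ and its density given $s$ is invariant.
That density is
\[
E_{Q_0}\bigl[\Lambda_0(X^0,s)1\{\|G_0\|_\op\le C_0\}\bigm|F'\bigr]+P(\|G_0\|_\op>C_0).
\]
By \eqref{lip} for the spherical model, $F'$ is regular.
\qed

\subsection{Proof of Theorem~\ref{main}}

If $R(L)\ge1$, then every $\kappa\in(0,1/4]$ is admissible in (ii).
As $\err\le1/2$, part (i) follows from (ii).

To prove (ii), use the size model with sizes \eqref{si}, and put
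\[
\beta=b^2/\ell,\qquad c_0=(1-\kappa)\beta^2,\qquad\varepsilon=c_0\kappa^2/\beta .
\]
Then \eqref{adm} holds.
We may assume that $2\beta\kappa<1/4$, since otherwise there is nothing to prove. Then $\varepsilon<1$.

Let $\varsigma$ be the sign attaining the minimum in $\err(\hat\theta)$, and let $p_i=P(\varsigma\hat\theta_i\ne\theta_i)$.
Let $\cA$ consist of $\lceil\varepsilon m\rceil$ indices with the smallest $p_i$.
The labels are independent, so the inequalities of Fano, Pinsker and Jensen give
\begin{equation}\label{fano}
I(\theta_\cA;X)+\log2\ge\sum_{i\in\cA}I(\theta_i;\varsigma\hat\theta_i)\ge2\varepsilon m\Bigl(\frac12-E[\err(\hat\theta)]\Bigr)^2 .
\end{equation}
By Theorem~\ref{comp}, $I(\theta_\cA;X)\le I(\theta_\cA;X^0)+o(m)$. We bound the right-hand side.

For a real random variable $t$, let $\psi_t(x)=\cD(\sqrt x\,t)$.
We use the following formula for independent noise entries \citep[Theorem~1]{Mi}.
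Let $t\in\mathbb R^m$ and $u\in\mathbb R^{n_0}$ be independent, each with i.i.d.\ entries from a fixed law of finite second moment. If $n_0/m\to c_0$, then
\begin{equation}\label{rs}
\frac1m\cD\Bigl(\sqrt{\beta/n_0}\;tu^\top\Bigr)\to\sup_{x\ge0}\inf_{y\ge0}\Bigl\{c_0\psi_{u_1}(x)+\psi_{t_1}(y)-\frac{c_0}{2\beta}xy\Bigr\}.
\end{equation}

Take $t=s/b$, $u\sim\mathcal N_{n_0}(0,I)$ and $M=\sqrt{\beta/n_0}\,tu^\top$, and write $Y=M+Z$.
The matrix $X^0/\sqrt\ell$ is obtained from $Y$ by replacing $u/\sqrt{n_0}$ with $u/\|u\|$.
By \eqref{cont} and convexity of relative entropy,
\[
I(\theta_\cA;X^0)\le\cD(M|\theta_\cA)+o(m)\le\cD(M|t_\cA)+o(m).
\]
Split $\cD(M|t_\cA)$ by the chain rule, taking the rows in $\cA$ first.
Put $x_m=\beta\|t_\cA\|^2/n_0$, which tends to $\kappa^2$ in $L^2$.
The rows in $\cA$ contribute
\[
\frac{n_0}2E[x_m-\log(1+x_m)]\le\frac{c_0\kappa^4}4m+o(m).
\]
Given these rows and $t_\cA$, the law of $u$ is $\mathcal N(\hat u,(1+x_m)^{-1}I)$, where $\|\hat u\|^2/n_0\to p=\kappa^2/(1+\kappa^2)$ in $L^1$.
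After rotating the columns, we may assume that $\hat u$ has equal nonnegative coordinates.
By \eqref{cont}, we may then replace $u$ by a vector $u'$ with independent $\mathcal N(\sqrt p,1-p)$ entries, at a cost of $o(m)$.
Adding rows only increases $\cD$.
So the contribution of the remaining rows is at most $m$ times the limit in \eqref{rs} for $u'$, plus $o(m)$.

By Lemma~\ref{scalar} below, $\psi_{t_1}(y)\le y^2/4$.
Choosing $y=c_0x/\beta$ shows that this limit is at most $c_0\sup_{x\ge0}f(x)$, where
\[
f(x)=\frac12\bigl\{x-\log(1+(1-p)x)\bigr\}-\frac{1-\kappa}4x^2,\qquad
2f'(x)\le\kappa^2+\kappa x-\frac{x^2}{1+x}.
\]
As $\kappa\le1/4$, the last expression is negative for $x\ge3\kappa$.
Hence $\sup f\le\frac12\int_0^{3\kappa}(\kappa^2+\kappa x)\,dx=\frac{15}4\kappa^3$.
Altogether,
\[
I(\theta_\cA;X)\le4c_0\kappa^3m+o(m)=4\beta\kappa\varepsilon m+o(m).
\]
Combining this with \eqref{fano} proves (ii).
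\qed

\begin{lemma}\label{scalar}
If $s_1$ is given by \eqref{si}, then $\psi_{s_1/b}(y)\le y^2/4$ for all $y\ge0$.
\end{lemma}

\subsection{Proof of Lemma~\ref{scalar}}

By symmetry, assume that $\ell_1\ge\ell_2$.
The variable $\sqrt y\,s_1/b+Z$ has density $(p_++p_-)/2$, where $p_+$ and $p_-$ are the densities of $\mathcal N(\sqrt A,V)$ and $\mathcal N(-\sqrt A,1)$.
Here $V=1+2B$, $A,B\ge0$ and $A+B=y$.
Let $\mathcal J$ be its Fisher information.
In terms of the minimum mean squared error for $s_1/b$, we have $2\psi'(y)=1-\mathrm{mmse}$ and $\mathcal J=1-y\cdot\mathrm{mmse}$ \citep{GSV}.
So it suffices to show that $1-\mathcal J\ge y-y^2$.

With $w=(\log p_+-\log p_-)'$, we have
\[
1-\mathcal J=\frac BV+\mathcal T,\qquad \mathcal T=\frac12\int\frac{p_+p_-}{p_++p_-}\,w^2 .
\]
The required inequality is therefore
\begin{equation}\label{goal}
\mathcal T\ge A(1-A-2B)+\frac{B^2(1-2B)}V .
\end{equation}
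It is trivial for $B\ge1/2$, so let $B<1/2$.
The affinity $\varrho=\int\sqrt{p_+p_-}$ satisfies
\[
\varrho^2=(1+B^2/V)^{-1/2}e^{-A/(1+B)}\ge1-A-B^2/2 .
\]
The function $w$ is affine, and Gaussian integration gives
\begin{align*}
\int\sqrt{p_+p_-}\,w^2&=4\varrho\Bigl\{\frac A{(1+B)^2}+\frac{B^2}{V(1+B)}\Bigr\},\\
\int(p_++p_-)\,w^2&=4\Bigl\{A(1+V^{-2})+\frac{2B^2(1+B)}{V^2}\Bigr\}.
\end{align*}
Since $p_+p_-/(p_++p_-)\ge\varrho\sqrt{p_+p_-}-\varrho^2(p_++p_-)/4$, we obtain
\[
\frac{\mathcal T}{\varrho^2}\ge A\Bigl[\frac2{(1+B)^2}-\frac12-\frac1{2V^2}\Bigr]+\frac{B^2}V\Bigl[\frac2{1+B}-\frac{1+B}V\Bigr].
\]
The first bracket equals $1-2B+2B^2\{k(B)-k(2B)\}$, where $k(x)=(3+2x)/(1+x)^2$ is decreasing.
The second equals $1-B+2B^2\{(1+B)^{-1}-V^{-1}\}$.
They are at least $1-2B$ and $1-B$, respectively. Thus
\[
\mathcal T\ge\Bigl(1-A-\frac{B^2}2\Bigr)\Bigl\{A(1-2B)+\frac{B^2(1-B)}V\Bigr\}.
\]
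Subtracting the right-hand side of \eqref{goal} from this bound leaves
\[
2A^2B-AB^2\Bigl\{\frac{1-B}V+\frac{1-2B}2\Bigr\}+\frac{B^3}V\Bigl\{1-\frac{B(1-B)}2\Bigr\}
\ge\frac BV\Bigl(2A^2-\frac32AB+\frac78B^2\Bigr)\ge0 ,
\]
where we used $1-2B\le1/V\le1$.
\qed

\subsection{Proof of Corollary~\ref{minimax}}

The class $\mathcal P_m$ contains all rotations of a parameter with $\Sigma_1=\Sigma_2$.
The first assertion therefore follows from Theorem~\ref{main}(i).

For the second, take any sequence of parameters in $\mathcal P_m$ and condition on the labels.
Put $\Delta=(\Sigma_1-\Sigma_2)/2$, $\Sigma=\mu\mu^\top+\bar\Sigma$ and $d_m=\|\Delta\|_F^2/n$.
For $i\ne j$, we have $EK_{ij}=\tr[(\Sigma+\theta_i\Delta)(\Sigma+\theta_j\Delta)]/n$. Hence
\[
\|\Pi(EK)\Pi-d_m\Pi\theta\theta^\top\Pi\|_\op=O(1).
\]
Let $B=K-EK$. Its entries have bounded moments of every order, since $\|\Sigma_j\|_\op\le2\bar\ell$.
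Let $i,j,k$ be distinct, and let $C$ be the covariance matrix of $X_k$. Then
\begin{align*}
E[B_{ik}B_{jk}|X_i,X_j]={}&\frac{2(X_i^\top CX_j)^2+4\langle X_i,\mu\rangle\langle X_j,\mu\rangle X_i^\top CX_j}{n^2}\\
&+E[B_{ik}|X_i]\,E[B_{jk}|X_j].
\end{align*}
Each factor of the last product is $1/n$ times a centered quadratic form with a bounded matrix, so it is $O(n^{-1/2})$ in $L^4$.
The whole expression is thus $O(1/n)$ in $L^2$.
By conditional independence over $k$, $E[(B^2)_{ij}^2]=O(m)$ for $i\ne j$.
Also $E[(B^2)_{ii}^2]=O(m^2)$.
Therefore $E\tr B^4=O(m^3)$, and
\[
\|\Pi K\Pi-d_m\Pi\theta\theta^\top\Pi\|_\op=O_P(m^{3/4}).
\]
Moreover, $\|\Pi\theta-\theta\|=O_P(1)$ unconditionally.

Pass to a subsequence along which $\ell_1$ and $\ell_2$ converge and $d_mm^{1/8}\to d_\infty\in[0,\infty]$.
If $d_\infty>0$, the Davis--Kahan theorem shows that $\operatorname{sign}\gamma_1(\Pi K\Pi)$ has vanishing misclustering rate.
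If $d_\infty=0$, this branch of $\hat\theta^*$ is used with vanishing probability.
If $d_\infty<\infty$, Proposition~\ref{spec} applies to $\hat\theta^{\rm sp}$, and its limit is at most the stated bound because $q\ell_j+(1-q)L\le2L$.
If $d_\infty=\infty$, the branch $\hat\theta^{\rm sp}$ is used with vanishing probability.
The bound follows in every case.
\qed

\subsection{Proof of Proposition~\ref{sharp}}

Here $H=\delta_1$ and $L=1+\sqrt c/2$. Put $\xi=Xv$ and $t_+=(1+\sqrt c)^2$.
As in the proof of Proposition~\ref{kernel}(i), the spectral measure of $G$ at $\xi/\|\xi\|$ converges to the measure with Cauchy transform $1/(\zeta(z)-L)$.
For real $x>t_+$, we have $\zeta(x)>1+\sqrt c>L$, so this transform is analytic and bounded there.
The limit measure thus gives no mass to $[t_+,\infty)$.
Since $\lambda_1(G)\ge t_+-o_P(1)$, we get $\langle\gamma_1(G),\xi/\|\xi\|\rangle\to0$.
Given $(\theta,\xi)$, the rest of $\gamma_1(G)$ has a uniform direction in $\xi^\perp$, up to sign.
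Hence $\err(\hat\theta^{\rm sp})\to1/2$.

Now choose a unit vector $\hat v$ that minimizes, up to $1/m$, the Kolmogorov distance between the empirical distribution of the $\langle\hat v,X_i\rangle$ and the law of $\xi_1$.
Put $\hat\theta_i=\operatorname{sign}\langle\hat v,X_i\rangle$.
With probability tending to one, the empirical and true probabilities of all half-spaces differ by at most $C\sqrt c$, for an absolute constant $C$.
This follows from the Vapnik--Chervonenkis bound \citep[Theorem~8.3.23]{Ve} and the bounded differences inequality, and it holds for both samples $(X_i)$ and $(\theta_iX_i)$.

For a unit vector $u$ with $\langle u,v\rangle=t$, the variable $\langle u,X_1\rangle$ has the law of $t\xi_1+\sqrt{1-t^2}\,Z$, where $Z$ is an independent standard normal variable.
Its fourth cumulant is $-2a^4t^4$.
Its Kolmogorov distance to the law of $\xi_1$ is therefore a continuous function of $(t,a^2)\in[-1,1]\times[1-\ell,2-\ell]$ that vanishes only when $|t|=1$.
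On the event above, this distance is at most $2C\sqrt c+1/m$ at $u=\hat v$.
By compactness, $|\langle\hat v,v\rangle|$ is as close to one as we wish when $c$ is small.
On the same event, with $t=\langle\hat v,v\rangle$,
\[
\err(\hat\theta)\le\Phi\Bigl(-\frac{a|t|}{\sqrt{t^2\ell+1-t^2}}\Bigr)+C\sqrt c .
\]
Since $a^2\ge1-\ell$, the claim follows for small $c$.
\qed

\section{Concluding remarks}\label{s5}

We have determined when two normal groups in allometric extension can be clustered better than by guessing, with the dimension proportional to the sample size.
The answer is the spectral condition \eqref{intro}, for every spectrum.
The relationship \eqref{ae} was used by \citet{KGT} to make spectral clustering work. It also prevents other methods from working at a smaller separation.

Theorem~\ref{main} assumes that the groups share their covariance structure off the axis.
Some such assumption is needed for a statement about individual parameters: the proof of Corollary~\ref{minimax} shows that sufficiently different covariance matrices reveal the labels at any separation.
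We have not determined the exact optimal error above the threshold, and the lower bound relies on normal noise.
Theorem~\ref{comp} does, however, allow unequal weights, more than two groups and non-normal sizes.
For each of these extensions, it reduces information bounds for an arbitrary allometric spectrum to the spherical case.

\begin{thebibliography}{99}

\bibitem[Abbe et al.(2022)]{AFW}
Abbe, E., Fan, J., Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. \textit{Ann. Statist.} \textbf{50}, 2359--2385.

\bibitem[Baik et al.(2005)]{BBP}
Baik, J., Ben Arous, G., P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \textit{Ann. Probab.} \textbf{33}, 1643--1697.

\bibitem[Banks et al.(2018)]{Banks}
Banks, J., Moore, C., Vershynin, R., Verzelen, N., Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \textit{IEEE Trans. Inform. Theory} \textbf{64}, 4872--4894.

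\bibitem[Barbier et al.(2023)]{BCMS}
Barbier, J., Camilli, F., Mondelli, M., S\'aenz, M. (2023). Fundamental limits in structured principal component analysis and how to reach them. \textit{Proc. Natl. Acad. Sci. USA} \textbf{120}, e2302028120.

\bibitem[Bartoletti et al.(1999)]{BFN}
Bartoletti, S., Flury, B.~D., Nel, D.~G. (1999). Allometric extension. \textit{Biometrics} \textbf{55}, 1210--1214.

\bibitem[Benaych-Georges and Nadakuditi(2011)]{BGN}
Benaych-Georges, F., Nadakuditi, R.~R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \textit{Adv. Math.} \textbf{227}, 494--521.

\bibitem[Biane(1998)]{Bi}
Biane, P. (1998). Processes with free increments. \textit{Math. Z.} \textbf{227}, 143--174.

\bibitem[Chen et al.(2026)]{Chen26}
Chen, Q., Skerk, R., Barbier, J., Camilli, F., Ma, J., Zhang, H. (2026). Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797.

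\bibitem[Chen and Zhang(2021)]{CZ}
Chen, X., Zhang, A.~Y. (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

\bibitem[Couillet and Benaych-Georges(2016)]{CB}
Couillet, R., Benaych-Georges, F. (2016). Kernel spectral clustering of large dimensional data. \textit{Electron. J. Stat.} \textbf{10}, 1393--1454.

\bibitem[Davis et al.(2021)]{DDW}
Davis, D., D\'iaz, M., Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

\bibitem[Dudeja et al.(2024)]{DLM}
Dudeja, R., Liu, S., Ma, J. (2024). Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.

\bibitem[Flury(1997)]{Fl}
Flury, B. (1997). \textit{A First Course in Multivariate Statistics}. Springer, New York.

\bibitem[Gordon(1985)]{Go}
Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \textit{Israel J. Math.} \textbf{50}, 265--289.

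\bibitem[Guo et al.(2005)]{GSV}
Guo, D., Shamai, S., Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \textit{IEEE Trans. Inform. Theory} \textbf{51}, 1261--1282.

\bibitem[Huang and Gu(2025)]{HG}
Huang, C., Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580.

\bibitem[Kawamoto et al.(2023)]{KGT}
Kawamoto, K., Goto, Y., Tsukuda, K. (2023). Spectral clustering algorithm for the allometric extension model. arXiv:2309.06264.

\bibitem[Kerov(1993)]{Ke}
Kerov, S.~V. (1993). Transition probabilities for continual Young diagrams and the Markov moment problem. \textit{Funct. Anal. Appl.} \textbf{27}, 104--117.

\bibitem[K\"orner and Marton(1977)]{KM}
K\"orner, J., Marton, K. (1977). Comparison of two noisy channels. In \textit{Topics in Information Theory}, 411--423. North-Holland, Amsterdam.

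\bibitem[L\"offler et al.(2021)]{LZZ}
L\"offler, M., Zhang, A.~Y., Zhou, H.~H. (2021). Optimality of spectral clustering in the Gaussian mixture model. \textit{Ann. Statist.} \textbf{49}, 2506--2530.

\bibitem[Miolane(2017)]{Mi}
Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

\bibitem[Monasson and Villamaina(2015)]{MV}
Monasson, R., Villamaina, D. (2015). Estimating the principal components of correlation matrices from all their empirical eigenvectors. arXiv:1503.00287.

\bibitem[Ndaoud(2022)]{Nd}
Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \textit{Ann. Statist.} \textbf{50}, 2096--2126.

\bibitem[Perry et al.(2018)]{PWBM}
Perry, A., Wein, A.~S., Bandeira, A.~S., Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \textit{Ann. Statist.} \textbf{46}, 2416--2451.

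\bibitem[Polyanskiy and Wu(2016)]{PW}
Polyanskiy, Y., Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. \textit{IEEE Trans. Inform. Theory} \textbf{62}, 3992--4002.

\bibitem[Silverstein and Bai(1995)]{SB}
Silverstein, J.~W., Bai, Z.~D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \textit{J. Multivariate Anal.} \textbf{54}, 175--192.

\bibitem[Vershynin(2018)]{Ve}
Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press, Cambridge.

\end{thebibliography}
\end{document}
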